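# Least Squares Multipliers Can Attract an Augmented Lagrangian Method to Saddle Points of Even Index

Claude

*Autonomous unpublished manuscript*

The augmented Lagrangian method of Zhang and Ni takes one regularized step on a convex model and then estimates the multiplier by least squares. We ask which nondegenerate KKT points other than minimizers can attract it. Such a point is linearly stable for some positive semidefinite model Hessian if and only if its Morse index is even and the Hessian of the Lagrangian couples the tangent and normal spaces. With the Hestenes–Powell update it is never stable. Suppose also that the reduced Hessian is indefinite, the multiplier lies inside its safeguard box, the penalty parameter is large enough, and the initial regularization is small enough. Then, for suitable model Hessians, the complete algorithm with exact steps converges to the point from an open set. Convergence to nonminimizers also occurs, on open sets of problems, when the model Hessian is the positive semidefinite matrix nearest to the exact one.

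## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $1\le m<n$. Its Lagrangian and augmented Lagrangian (AL) are

$$l(x,\lambda)=f(x)-\lambda^Tc(x),\qquad L(x,\lambda,\sigma)=l(x,\lambda)+\frac\sigma2\|c(x)\|^2. \tag{2}$$

The method of Hestenes [1] and Powell [2] minimizes $L$ in $x$ and replaces $\lambda$ by $\lambda-\sigma c(x)$. Tapia [3] studied variants that take a single step between multiplier updates, and Wang and Yuan [4] gave a trust region method of this kind. Zhang and Ni [5] replaced the trust region by a quadratic regularization, using a positive semidefinite approximation $B_k$ of $\nabla^2_{xx}l$. Since one step does not minimize $L$, they use the least squares estimate

$$\Lambda(x)\in\arg\min_\lambda\|\nabla f(x)-A(x)^T\lambda\|, \tag{3}$$

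where $A(x)$ is the Jacobian of $c$. When the iterates, the matrices $B_k$, and the penalty parameters are bounded, they obtain an accumulation point that is a KKT point [5, Theorem 12].

Which KKT points can this be? Each model is strictly convex and each accepted step decreases the current AL, so one expects a minimizer unless the starting point is exceptional. Results for other methods support this expectation. Gradient descent almost surely avoids strict saddle points with small constant steps [6], with a stabilized line search [7], and with suitable varying steps [8]. For linear constraints, so does a primal-dual method with the Hestenes–Powell update [9]. Fletcher's penalty function uses (3) and leads to second-order points [10], but there $\Lambda$ is differentiated along with the other terms. Unwanted attractors are known for projected gradients under inequality constraints [11] and for gradient descent-ascent [12]. We know of no earlier result showing that (3) creates them, or determining where it can.

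**Definition 1.** Let $(x^*,\lambda^*)$ be a KKT pair, $A=A(x^*)$, and $H=\nabla^2_{xx}l(x^*,\lambda^*)$. Let $P$ be the orthogonal projector onto $\ker A$, and let $Q=I-P$. The *reduced Hessian* is the restriction of the form $H$ to $\ker A$. The point $x^*$ is *nondegenerate* if $A$ has rank $m$ and the reduced Hessian is nonsingular. Its *index* $\nu$ is the number of negative eigenvalues of the reduced Hessian. It is *coupled* if $PHQ\ne0$.

Coupling fails only for $H$ in a proper linear subspace. For nondegenerate points with $\nu\ge1$ and with multiplier inside the safeguard box, we prove the following.

- For any $\sigma>0$, some positive semidefinite model Hessian makes $x^*$ linearly stable exactly when $\nu$ is even and $x^*$ is coupled (Theorem 10). None does so for the Hestenes–Powell update or for a weighted version of (3) (Corollary 8).
- If these two conditions hold and the reduced Hessian is indefinite, the safeguards of the algorithm do not help. For any sufficiently large penalty parameter, an open set of model Hessians, and small initial regularization, the algorithm converges to $x^*$ from an open set of starting pairs (Theorem 11). If (3) is evaluated at the new iterate, the penalty parameter may be arbitrary.
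- There are problems on which this happens when $B_k$ is the positive semidefinite matrix nearest to the exact Hessian. If (3) is evaluated at the new iterate, the limit can be a strict local maximizer, with the parameters reported in [5] (Theorems 13 and 14).

Section 2 states the algorithm. Section 3 gives the classification, Section 4 treats the nearest positive semidefinite model, and Section 5 concludes.

*Notations.* We write $c_k=c(x_k)$, $A_k=A(x_k)$, $\Phi_k=L(\cdot,\lambda_k,\sigma_k)$, and $\tilde g_k=\nabla\Phi_k(x_k)$. The norm $\|\cdot\|$ is Euclidean, $X\succ Y$ means that $X-Y$ is symmetric positive definite, and $\mathbf 1$ is a vector of ones.

## 2. Algorithm

We recall the method of [5], with its subproblem solved exactly.

**Algorithm 2.**

*Step 0 (initialization).* Take $0<\gamma_1<\gamma_2<1$, $0<\theta_1<1\le\theta_2<\theta_3$, $\underline\lambda<\bar\lambda$, positive numbers $\sigma_0,\delta_0,\mu_0$, a delay $d\in\{0,1\}$, and a starting pair $(x_0,\lambda_0)$. Put $R_0=\max\{\|c_0\|,1\}$ and $k=0$.

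*Step 1 (termination).* Stop if $\tilde g_k=0$ and $A_k^Tc_k=0$.

*Step 2 (trial step).* With $B_k\succeq0$, compute

$$W_k=B_k+\sigma_kA_k^TA_k+\mu_kI,\qquad s_k=-W_k^{-1}\tilde g_k. \tag{4}$$

Let $\mathrm{Pred}_k=\frac12s_k^TW_ks_k$, $\mathrm{Ared}_k=\Phi_k(x_k)-\Phi_k(x_k+s_k)$, and $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\gamma_1$, and $x_{k+1}=x_k$ otherwise. Multiply $\mu_k$ by $\theta_1$, $\theta_2$, or $\theta_3$ according as $\rho_k\ge\gamma_2$, $\gamma_1\le\rho_k<\gamma_2$, or $\rho_k<\gamma_1$.

*Step 3 (penalty parameter).* If

$$\mathrm{Pred}_k<\delta_k\sigma_k\min\left\{\frac{\|c_k\|\max\{1,\|\tilde g_k\|\}}{\mu_k},\ \|c_k\|^2\right\}, \tag{5}$$

put $\sigma_{k+1}=2\sigma_k$ and $\delta_{k+1}=\delta_k/4$. Otherwise keep both values.

*Step 4 (multiplier).* If $\|c_{k+1}\|\le R_k$, put $R_{k+1}=R_k/2$ and let $\lambda_{k+1}$ be the projection of $\Lambda(x_{k+1-d})$ onto $[\underline\lambda,\bar\lambda]^m$. Otherwise keep $R_k$ and $\lambda_k$. Increase $k$ by one and return to Step 1.

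*Remark 3.* In [5], formula (22) evaluates the estimate at $x_{k+1}$, whereas formula (30) evaluates it at $x_k$. These are the cases $d=0$ and $d=1$, and we treat both.

**Definition 4.** A *model rule* is a continuous map $\mathcal B$ with positive semidefinite values, used as $B_k=\mathcal B(x_k,\lambda_k)$. An iteration is *regular* if $\rho_k\ge\gamma_2$, (5) fails, and $\|c_{k+1}\|\le R_k$. A run is regular if it is infinite and all its iterations are regular. The point $x^*$ *captures* Algorithm 2 if, for all sufficiently small $\mu_0$, every neighborhood $V$ of $(x^*,\lambda^*)$ contains a nonempty open set of starting pairs whose runs are regular, remain in $V$, and converge to $(x^*,\lambda^*)$.

In a regular run every step is very successful, the penalty parameter never changes, and the multiplier is refreshed at every iteration.

## 3. Convergence to Saddle Points

Throughout, $\sigma=\sigma_0$ and

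$$B=\mathcal B(x^*,\lambda^*),\quad W=B+\sigma A^TA,\quad S=H+\sigma A^TA,\quad F=(AA^T)^{-1}AH. \tag{6}$$

*Assumptions.* (A1) $x^*$ is a nondegenerate KKT point of index $\nu\ge1$, and $\lambda^*\in(\underline\lambda,\bar\lambda)^m$.

(A2) $W\succ0$.

Let $y=(\xi,\eta)=(x-x^*,\lambda-\lambda^*)$. Near $y=0$ we have $\nabla_xL=S\xi-A^T\eta+o(\|y\|)$. Moreover, $\Lambda$ is $C^1$ and

$$\Lambda(x)-\lambda^*=(A(x)A(x)^T)^{-1}A(x)\nabla_xl(x,\lambda^*)=F\xi+o(\|\xi\|).$$

In a regular run $\mu_k=\theta_1^k\mu_0\to0$. The linearized iteration is therefore $y^+=My$, where

$$\xi^+=\xi-W^{-1}(S\xi-A^T\eta),\qquad \eta^+=\begin{cases}F\xi^+,&d=0,\\ F\xi,&d=1.\end{cases} \tag{7}$$

We call $x^*$ *linearly stable* if the spectral radius of $M$ is less than one. Define

$$\Pi(z)=z^d\big((z-1)W+S\big)-QH. \tag{8}$$

Since $A^TF=QH$, eliminating $\eta$ gives

$$\det(zI-M)=z^{m-dn}\,\frac{\det\Pi(z)}{\det W}. \tag{9}$$

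The eigenvectors for an eigenvalue $z\ne0$ are $(v,z^{-d}Fv)$ with $0\ne v\in\ker\Pi(z)$.

We first relate $M$ to the complete algorithm.

**Lemma 5.** *Let (A1)-(A2) hold. Suppose that $M$ has a real semisimple eigenvalue $\zeta$ with $0<|\zeta|<1/2$, that all its other eigenvalues have smaller modulus, and that*

$$v^TSv<(2-\gamma_2)\,v^TWv,\qquad 2\delta_0\sigma\|Av\|^2<(1-\zeta)^2\,v^TWv \tag{10}$$

*for all nonzero $v\in\ker\Pi(\zeta)$. Then $x^*$ captures Algorithm 2, and the convergence is linear. This remains true, for the nearby KKT point, after small perturbations of $B$ and $C^2$-small perturbations of $f$ and $c$.*

*Proof.* Write $y=y'+y''$, with $y'$ in the eigenspace of $\zeta$ and $y''$ in the complementary invariant subspace. Choose $b<|\zeta|<q<1/2$ and norms on these subspaces such that $|My''|\le b|y''|$. Put $|y|=\max\{|y'|,|y''|\}$ and $s=-W^{-1}(S\xi-A^T\eta)$.

On the eigenspace, $s=(\zeta-1)\xi$. By (10) and compactness, there are $a>0$ and $\tau\in(0,1)$ such that both quadratic forms

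$$\tfrac12s^T\big((2-\gamma_2)W-S\big)s,\qquad \tfrac12s^TWs-\delta_0\sigma\|A\xi\|^2$$

are at least $a|y|^2$ whenever $|y''|<\tau|y'|$. Let $U=\{y:|y''|<\tau|y'|,\ |y|<r\}$.

Assume that the iterations before $k$ are regular, $y_k\in U$, and $|y_k|\le q^kr$. By Taylor's theorem,

$$\mathrm{Ared}_k=s_k^TW_ks_k-\tfrac12s_k^T\nabla^2\Phi_k(\bar x)s_k$$

for some $\bar x$ between $x_k$ and $x_k+s_k$. Hence the two forms at $y_k$ differ from

$$\mathrm{Ared}_k-\gamma_2\mathrm{Pred}_k,\qquad \mathrm{Pred}_k-\delta_0\sigma\|c_k\|^2$$

by at most $\omega|y_k|^2$. Here $\omega$ can be made arbitrarily small, uniformly in $k$, by reducing $r$ and $\mu_0$. For $\omega<a$ we obtain $\mathrm{Pred}_k>0$ and $\rho_k>\gamma_2$, and (5) fails. Also $\|c_{k+1}\|=O(|y_k|)=O(rq^k)$, which is at most $2^{-k}\le R_k$ for small $r$. Thus iteration $k$ is regular.

By (A1), the projection in Step 4 is inactive for small $r$. We may therefore also assume $|y_{k+1}-My_k|\le\omega|y_k|$. For small $\omega$ this gives

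$$|y''_{k+1}|\le(b\tau+\omega)|y_k|<\tau(|\zeta|-\omega)|y_k|\le\tau|y'_{k+1}|,\qquad |y_{k+1}|\le q|y_k|.$$

The induction is complete.

Under a small perturbation the KKT pair persists by the implicit function theorem. If $y$ is measured from the new pair, the same estimates hold with a slightly larger $\omega$. ∎

The next lemma is the usual cone argument of stable manifold theory (see [6, 8] for its use in optimization).

**Lemma 6.** *Let (A1)-(A2) hold, let $\mathcal B$ be locally Lipschitz, and let $M$ have an eigenvalue of modulus greater than one. Then there is a neighborhood $V$ of $(x^*,\lambda^*)$ such that, for each small $\mu_0$, the regular runs remaining in $V$ start in a set of measure zero. In particular, $x^*$ does not capture Algorithm 2.*

*Proof.* Such runs satisfy $y_{k+1}=My_k+\phi_k(y_k)$, where $\phi_k$ is determined by $\mu_k=\theta_1^k\mu_0$. As a function of $y$, the matrix $W_k^{-1}$ is Lipschitz and close to $W^{-1}$. The maps $\nabla_xL$ and $\Lambda-\lambda^*$ are $C^1$ and vanish at $y=0$. Thus the $\phi_k$ have a common Lipschitz constant $\omega$ on $V$, which tends to zero as $V$ and $\mu_0$ shrink.

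Split $y=y'+y''$ according to the eigenvalues of modulus greater than one and at most one. Choose norms with $|My'|\ge a|y'|$ and $|My''|\le b|y''|$, where $a>b>1$. Use their maximum as the norm of $y$, and arrange that $2\omega<a-b$. If the difference $e_k$ of two such runs satisfies $|e_0'|>|e_0''|$, then by induction

$$|e'_{k+1}|\ge(a-\omega)|e'_k|>(b+\omega)|e'_k|\ge|e''_{k+1}|.$$

This makes $e_k$ unbounded, which is impossible. The starting pairs therefore lie on a Lipschitz graph over a proper subspace. ∎

From now on we regard the matrices in (8) as bilinear forms. A change of basis affects neither the roots of $\det\Pi$ nor (10). Take any basis of $\ker A$, followed by a basis of the range of $A^T$ that is orthonormal for the form $\sigma\|Av\|^2$. Then

$$S=\begin{pmatrix}J&C\\C^T&E+I\end{pmatrix},\qquad QH=\begin{pmatrix}0&0\\C^T&E\end{pmatrix},\qquad K:=\Pi(1)=\begin{pmatrix}J&C\\0&I\end{pmatrix}. \tag{11}$$

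Here $J$ is the reduced Hessian and $E$ is symmetric. The point is coupled exactly when $C\ne0$, and $B\succ0$ exactly when $W\succ\operatorname{diag}(0,I)$.

### 3.1. The Unstable Cases

**Theorem 7.** *Under (A1)-(A2), $M$ has a real eigenvalue greater than one in each of the following cases:*

*(i) $\nu$ is odd;*

*(ii) $x^*$ is not coupled;*

*(iii) $PBQ=\beta PHQ$ for some $\beta\ge0$.*

*Proof.* Note that $z^{-d-1}\Pi(z)\to W\succ0$ as $z\to\infty$. In case (i), $\det\Pi(1)=\det J<0$, so $\det\Pi$ has a root in $(1,\infty)$.

In case (ii), $\Pi(z)$ is symmetric. Its least eigenvalue is negative at $z=1$ and positive for large $z$, so it vanishes in between.

In case (iii), the off-diagonal blocks of $\Pi(z)$ are $\alpha C$ and $(\alpha-1)C^T$, where $\alpha=z^d(1+\beta(z-1))\ge1$ for $z\ge1$. Replacing both scalar factors by $\sqrt{\alpha(\alpha-1)}$ preserves the determinant. This follows from a block diagonal similarity if $\alpha>1$, and from block triangularity if $\alpha=1$. The resulting symmetric matrix equals $\operatorname{diag}(J,I)$ at $z=1$, and its quotient by $z^{d+1}$ tends to $W$. The argument of case (ii) applies. ∎

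The proof uses $W\succ0$ but not $B\succeq0$. Case (iii) thus covers, whenever $W\succ0$, the exact Hessian used in the experiments of [5] and all its shifts $H+tI$.

**Corollary 8.** *Let (A1)-(A2) hold. Replace $\Lambda(x)$ in Step 4 either by $\lambda_k-\sigma c(x)$ or by the minimizer of $\|W_k^{-1/2}(\nabla f(x)-A(x)^T\lambda)\|$. Then the linearized iteration has a real eigenvalue greater than one.*

*Proof.* For the first update, $z>1$ is an eigenvalue if the symmetric matrix

$$(z-1)W+S+\frac{\sigma z^{1-d}}{z-1}A^TA$$

is singular. For $z$ near one, this form is negative on a fixed $v\in\ker A$ with $v^THv<0$. For large $z$ it is positive definite. Hence it is singular for some $z>1$.

For the second update, use the variables $W^{1/2}\xi$. The linearization becomes (7) for transformed data with $W=I$. Then $B=I-\sigma A^TA$ and $PBQ=0$, so Theorem 7(iii) applies. ∎

### 3.2. The Case of a Coupled Point of Even Index

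When $C\ne0$, the matrix $K$ is not symmetric, and multiplication by $W^{-1}$ need not preserve the signs of its eigenvalues. This fact belongs to Ballantine's theory of products of positive definite matrices [13]. To apply Lemma 5 we need more: prescribed roots, a lower bound on $W$, control of an eigenvector, and a treatment of the delay. We obtain these by combining rank-one pole assignment (cf. [14]) with Witt's theorem [15]. That theorem says that a bijective isometry between subspaces of two isometric nondegenerate real quadratic spaces extends to an isometry of the whole spaces.

**Lemma 9.** *Let $S_1$ be a nonsingular symmetric $N\times N$ matrix with an even number $\nu\ge2$ of negative eigenvalues. Let $e^TS_1^{-1}e=1$, $h^TS_1^{-1}e=0$, and $h\ne0$. If $d=0$ or $N\ge\nu+2$, there is $W_1\succ0$ such that $\Pi_1(z)=z^d((z-1)W_1+S_1)-eh^T$ satisfies*

$$\det\Pi_1(z)=z^{(d+1)N-1}\left(z-\tfrac14\right)\det W_1. \tag{12}$$

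*If $N\ge\nu+2$ and $\varepsilon>0$, one can also arrange that*

$$ee^T\prec\varepsilon W_1,\qquad v^TS_1v<\varepsilon\,v^TW_1v\quad\text{for }0\ne v\in\ker\Pi_1(\tfrac14). \tag{13}$$

*Proof.* Put $\kappa=h^TS_1^{-1}h$. We first reduce the lemma to a choice of scalars. Suppose that $t_1,\dots,t_N\notin\{0,\frac34,1\}$ are distinct, that exactly $\nu$ of them are negative, and that

$$\prod_it_i=\tfrac34,\qquad\text{and, if }d=1,\quad\sum_it_i=N-\tfrac14. \tag{14}$$

Let $\chi(z)=\prod_i(z-1+t_i)$ and $p(z)=z^{N+d-1}(z-\frac14)$. Then $z^d\chi-p$ has degree less than $N$, so

$$\frac{p(z)}{\chi(z)}=z^d-\sum_i\frac{r_i}{z-1+t_i}. \tag{15}$$

Every $r_i$ is nonzero, since $p$ and $\chi$ have no common root. Taking $z=1$ gives $\sum_ir_i/t_i=0$. Suppose further that positive numbers $w_i$ satisfy

$$\sum_i\frac{w_i}{t_i}=1,\qquad \psi(w):=\sum_i\frac{r_i^2}{t_iw_i}=\kappa. \tag{16}$$

Set $D=\operatorname{diag}(t_i)$, $\hat e_i=\sqrt{w_i}$, and $\hat h_i=r_i/\sqrt{w_i}$. The forms $D^{-1}$ and $S_1^{-1}$ have the same inertia. The pairs $(\hat e,\hat h)$ and $(e,h)$ are linearly independent, and each has Gram matrix $\operatorname{diag}(1,\kappa)$ for its form. Witt's theorem gives an invertible $G$ with

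$$G\hat e=e,\qquad G\hat h=h,\qquad S_1=GDG^T.$$

Put $W_1=GG^T$. Then

$$\Pi_1(z)=G\big[z^d((z-1)I+D)-\hat e\hat h^T\big]G^T.$$

By (15), the bracket has determinant $z^{d(N-1)}p(z)$, which proves (12).

It remains to choose the $t_i$ and $w_i$. In both cases below we set $w_1=t_1(1-\sum_{i\ge2}w_i/t_i)$, which gives the first equation of (16). Note that $N\ge\nu+1$, because $e^TS_1^{-1}e>0$.

First let $N=\nu+1$ and $d=0$. The form $S_1^{-1}$ is negative definite on the orthogonal complement of $e$ for this form, so $\kappa<0$. Choose $t_1=\frac12$ and distinct negative $t_2,\dots,t_N$ satisfying (14). Put $w_2=\dots=w_N=\beta>0$. Then $w_1>t_1$, and $\psi(w)$ tends to $-\infty$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. Hence (16) is solvable.

Now let $N\ge\nu+2$. Fix distinct $t_3,\dots,t_{N-1}\notin\{0,\frac34,1\}$, exactly $\nu-1$ of them negative. For small $t_1>0$, determine $t_2$ and $t_N$ from both equations in (14). As $t_1\to0$, their sum stays bounded, and their product tends to $-\infty$ because $\nu-1$ is odd. They are therefore real, with $t_2\to+\infty$ and $t_N\to-\infty$. Fix $t_1<\varepsilon$ so small that all requirements on the $t_i$ hold.

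For small $\beta$, we have $w_1>t_1/2$ on the connected set where $0<w_i<\beta$ for $i\ge2$. On this set $\psi\to+\infty$ as $w_2\to0$, and $\psi\to-\infty$ as $w_N\to0$. Thus (16) has a solution there for every small $\beta$.

As $\beta\to0$, we have $\hat e\to(\sqrt{t_1},0,\dots,0)^T$. The kernel of the bracket at $z=\frac14$ is spanned by $\hat v=(D-\frac34I)^{-1}\hat e$. Consequently both $\|\hat e\|^2$ and $\hat v^TD\hat v/\|\hat v\|^2$ tend to $t_1<\varepsilon$. With $v=G^{-T}\hat v$, this gives (13). ∎

At a coupled point, order the normal basis in (11) so that the first column $u$ of $C$ is nonzero. Put $N=n-m+1$, $\kappa=u^TJ^{-1}u$, and

$$S_1=\begin{pmatrix}J&u\\u^T&1+\kappa\end{pmatrix},\qquad e=\begin{pmatrix}0\\1\end{pmatrix},\qquad h=\begin{pmatrix}u\\\kappa\end{pmatrix}. \tag{17}$$

The Schur complement of $J$ in $S_1$ is $1$. Hence $S_1$ is nonsingular, has $\nu$ negative eigenvalues, and satisfies $e^TS_1^{-1}e=1$. From $S_1e=h+e$ we get $h^TS_1^{-1}e=0$. Finally, $K$ is block upper triangular with diagonal blocks $S_1-eh^T$ and $I_{m-1}$.

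**Theorem 10.** *Let (A1) hold, and let $\sigma>0$ and $d\in\{0,1\}$ be arbitrary. Some $B\succeq0$ satisfying (A2) makes $x^*$ linearly stable if and only if $\nu$ is even and $x^*$ is coupled.*

*Proof.* Necessity follows from Theorem 7. For sufficiency, apply Lemma 9 to (17) with delay zero, and put $W_0=\operatorname{diag}(W_1,I_{m-1})$. The eigenvalues of $W_0^{-1}K$ then lie in $\{\frac34,1\}$. Take $W=W_0/\tau$ with $\tau>0$ small, so that $B\succ0$.

The monic polynomial $\det(W^{-1}\Pi(z))$ tends to $z^{dn}(z-1)^n$ as $\tau\to0$. Each of its roots is therefore near $0$ or near $1$. For a root $z$ near $1$, the number $z^d(1-z)/\tau$ is an eigenvalue of $W_0^{-1}(K+(z^d-1)S)$. Thus $z=1-\tau(t+o(1))$ with $t\in\{\frac34,1\}$, and $|z|<1$ for small $\tau$. ∎

The contraction in this proof is too slow to keep up with the halving of $R_k$. One positive direction of the reduced Hessian removes this obstacle.

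**Theorem 11.** *Let (A1) hold and let the reduced Hessian be indefinite. Fix any parameters $\gamma_i,\theta_i,\delta_0$. Let $\sigma_0>0$ be arbitrary if $d=0$, and sufficiently large if $d=1$. The following are equivalent:*

*(i) $\nu$ is even and $x^*$ is coupled;*

*(ii) $x^*$ captures Algorithm 2 with $B_k\equiv B$, for every $B$ in some nonempty open set of positive definite matrices;*

*(iii) $x^*$ captures Algorithm 2 for some locally Lipschitz model rule satisfying (A2).*

*Proof.* Clearly (ii) implies (iii). Theorem 7 and Lemma 6 show that (iii) implies (i). Assume (i). Since $J$ is indefinite, $N\ge\nu+2$. We will take

$$W=\operatorname{diag}\big(W_1,\tfrac98I_{m-1}\big),$$

where $W_1$ comes from Lemma 9 applied to (17) with a small $\varepsilon<1$. By (13), $B\succ0$. It suffices to check the hypotheses of Lemma 5.

Let $d=0$. Then $\Pi(z)=(z-1)W+K$ is block upper triangular. Its determinant has the simple root $\zeta=\frac14$, and its other roots lie in $\{0,\frac19\}$. The kernel at $\zeta$ is spanned by $(v,0)$, with $v$ as in (13). The leading $N\times N$ block of $S$ is $S_1+(E_{11}-\kappa)ee^T$. On $(v,0)$, the forms $S$ and $\sigma A^TA$ are therefore at most

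$$\varepsilon(1+|E_{11}-\kappa|)\,v^TW_1v\qquad\text{and}\qquad\varepsilon\,v^TW_1v,$$

respectively. Hence (10) holds for small $\varepsilon$.

Let $d=1$. We choose bases in which (11) has a coupled limit as $\sigma\to\infty$. Let $C_0,E_0$ be the blocks for $\sigma=1$. Rescaling the normal basis gives $C=\sigma^{-1/2}C_0$ and $E=\sigma^{-1}E_0$.

The isotropic vectors of the nonsingular indefinite form $J$ span the tangent space. So there is a vector $a$ with $a^TJa=0$ and $C_0^Ta\ne0$. After scaling $a$ and changing the normal basis orthogonally, we have $C_0^Ta=(1,0,\dots,0)^T$. Choose $b$ with $b^TJb=0$ and $a^TJb=1$. As tangent basis take $\sigma^{1/2}a$, $\sigma^{-1/2}b$, and a fixed basis of their $J$-orthogonal complement.

In this basis $J$ is independent of $\sigma$. As $\sigma\to\infty$, we have $E\to0$ and $C\to(u,0)$, where $u=(1,0,\dots,0)^T$ and $\kappa=u^TJ^{-1}u=0$. Construct $W$ from these limiting data. For them,

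$$S=\operatorname{diag}(S_1,I),\qquad\Pi(z)=\operatorname{diag}\big(\Pi_1(z),\ \tfrac18z(9z-1)I\big).$$

Again $\frac14$ is a simple dominant root, and (10) holds for small $\varepsilon$. A simple real root and its null vector vary continuously with the real data. These properties therefore persist, with the same matrix $W$, for all sufficiently large $\sigma$. ∎

## 4. Examples with the Nearest Positive Semidefinite Model

The matrices in Theorem 11 are constructed for the purpose and may be far from $H$. We now fix the rule

$$B_k=[\nabla^2_{xx}l(x_k,\lambda_k)]_+, \tag{18}$$

where $[\cdot]_+$ replaces negative eigenvalues by zero. This is the nearest positive semidefinite matrix in the Frobenius norm [16].

Let $x=(x_T,x_N)\in\mathbb R^m\times\mathbb R^m$. Let $X,Y,\Sigma,T$ be positive definite, with $T$ diagonal, and put $G=I+T^2$. Take any $\lambda^*$ inside the box and any linear $c$ with $\sigma_0\|c(x)\|^2=x_N^T\Sigma x_N$. Define

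$$\begin{gathered}a=Tx_T+x_N,\qquad b=Tx_T-T^2x_N,\\ f(x)=\tfrac12a^TXa-\tfrac12b^TYb+(\lambda^*)^Tc(x)+\|x\|^4.\end{gathered} \tag{19}$$

The origin is a KKT point with reduced Hessian $T(X-Y)T$. The row spaces of $(T,I)$ and $(T,-T^2)$ are orthogonal, so $B=[H]_+$ is the Hessian of $\frac12a^TXa$. It follows that $W\succ0$ and $S\preceq W$. In particular, the first inequality in (10) always holds.

**Lemma 12.** *For (18)-(19), $\det\Pi(z)$ is a nonzero constant times $z^{dm}\det\Psi(z)$, where*

$$\Psi(z)=z^{d+1}(zY^{-1}-X^{-1})+(1-z)G\Sigma^{-1}(I+dzG). \tag{20}$$

*If $\zeta\ne0$ is real and $0\ne x\in\ker\Pi(\zeta)$, then $p=Xa$ is a nonzero null vector of $\Psi(\zeta)$, and*

$$\Sigma x_N=\frac{1-\zeta}{\zeta^{d+1}}(I+d\zeta G)p,\qquad x^TWx=p^TX^{-1}p+x_N^T\Sigma x_N. \tag{21}$$

*Proof.* Use $p=Xa$ and $q=Yb$ as coordinates, so that $x_N=G^{-1}(X^{-1}p-Y^{-1}q)$. The two components of $\Pi(z)x$ are

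$$z^dT(zp-q),\qquad z^d(zp+T^2q+z\Sigma x_N)-p-T^2q.$$

The substitution $q=zp+q'$ has determinant one and turns the first component into $-z^dTq'$. For $q'=0$, the second component is

$$(z-1)(I+dzG)p+z^{d+1}\Sigma x_N=-\Sigma G^{-1}\Psi(z)p.$$

All the assertions follow. ∎

**Theorem 13.** *Let $d=0$ and $\delta_0\le1$, let $\gamma_i,\theta_i,\sigma_0$ and the box be arbitrary, and use (18). There is a $C^3$ problem with $n$ variables and $m$ constraints in which a point of index $\nu\ge1$ satisfies (A1)-(A2) and captures Algorithm 2 if and only if*

$$\nu\text{ is even}\quad\text{and}\quad\nu\le\min\{m,n-m\}.$$

*The constraints can be taken linear and the objective a coercive quartic, and capture persists under $C^2$-small perturbations. For $n=4$ and $m=\nu=2$, the point is a strict local maximizer of (1).*

*Proof.* For $C^3$ data the rule (18) is locally Lipschitz, so capture forces $\nu$ to be even by Theorem 7 and Lemma 6. By (A2), $[H]_+$ has rank at least $n-m$, and hence $\nu\le m$. The bound $\nu\le n-m$ is immediate.

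For the converse, first take $m=2$ in (19), with

$$\begin{gathered}T=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad X=\begin{pmatrix}26&-11\\-11&5\end{pmatrix},\quad Y=\begin{pmatrix}87&-39\\-39&18\end{pmatrix},\\ c(x)=\sigma_0^{-1/2}\big(1000(x_3-x_4),\ \tfrac43x_4\big)^T.\end{gathered} \tag{22}$$

Here $x_3,x_4$ are the components of $x_N$. The matrix $Y-X$ has positive trace and determinant $9$. Thus the origin is a strict local maximizer, of index two. We have $G=\operatorname{diag}(2,5)$ and $\Sigma^{-1}=\frac9{16}\mathbf 1\mathbf 1^T+\operatorname{diag}(10^{-6},0)$, so

$$Y\Psi(z)=z^2I-\frac z3\begin{pmatrix}2&-19\\1&13\end{pmatrix}+(1-z)\left[\frac9{16}\begin{pmatrix}-21&-21\\12&12\end{pmatrix}+10^{-6}\begin{pmatrix}174&0\\-78&0\end{pmatrix}\right].$$

Its determinant is exactly

$$z^4-0.062326\,z^2(1-z)-0.00026\,z(1-z)+0.000253125\,(1-z)^2. \tag{23}$$

At $z=-0.3,\,-0.25,\,0,\,0.15,\,0.25$, the signs of (23) are $+,-,+,-,+$. Its four roots are therefore real and simple, and the dominant root $\zeta$ lies in $(-0.3,-0.25)$.

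We now check the second inequality in (10). Let $\Psi(\zeta)p=0$ with $p\ne0$, and put $\alpha=2p_1+5p_2$ and $\beta=p_1+p_2$. Then $p^TX^{-1}p=(\alpha^2+\beta^2)/9$. Multiplying $\Psi(\zeta)p=0$ by the row vector $15(5,-2)$ gives

$$(\zeta^2-\varepsilon)\alpha+(2\zeta^2-5\zeta+5\varepsilon)\beta=0,\qquad\varepsilon=5\cdot10^{-5}(1-\zeta).$$

Hence $|\beta|\le0.06|\alpha|$. It follows that $\alpha\neq0$ and $|p_1|=|5\beta-\alpha|/3\le|\alpha|$. By (21),

$$x_N^T\Sigma x_N\le25\left(\tfrac9{16}\beta^2+10^{-6}p_1^2\right)<0.051\,\alpha^2<p^TX^{-1}p.$$

Thus $2\sigma\|Ax\|^2<x^TWx$. Since $\delta_0\le1<(1-\zeta)^2$, Lemma 5 applies.

In general, take the direct sum of $\nu/2$ copies of this problem. Add $m-\nu$ variables constrained to be zero, with zero Hessian and a linear term that puts their multipliers inside the box. Add $n-m-\nu$ free variables with Hessian $I$, and give each added variable a quartic term. The added variables contribute only zero roots. The eigenvalue $\zeta$ is semisimple and dominant, and the inequalities (10) add over the copies. Lemma 5 applies again. ∎

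**Theorem 14.** *Let $d=1$, let $\gamma_i,\theta_i,\sigma_0,\delta_0$ and the box be arbitrary, and use (18). There is a problem (19) with $n=8$ and $m=4$ in which a nondegenerate saddle point of index two captures Algorithm 2. Capture persists under $C^2$-small perturbations.*

*Proof.* Let $D,Z\succ0$, and let $\Gamma$ have distinct eigenvalues in $(0,1)$. Write $\Gamma=V^{-1}G^{-1}V$, with $V$ invertible and $G\succ I$ diagonal. Define the data of (19) by

$$T^2=G-I,\quad Y=VV^T,\quad X=VD^{-1}V^T,\quad G\Sigma^{-1}G=V^{-T}ZV^{-1}.$$

The reduced Hessian is then congruent to $D^{-1}-I$, and

$$V^T\Psi(z)V=z^2(zI-D)+(1-z)Z(\Gamma+zI). \tag{24}$$

We first construct a block with $m=3$. Let $D=\operatorname{diag}(1.2+\tau,\,1.2-\tau,\,0.05)$, where $\tau\in(0,0.2)$ solves $0.95(0.04-\tau^2)=0.51^5$. The index is two. Put $\chi(z)=\det(zI-D)$. The polynomials $(z-0.49)^5$ and $z^2\chi(z)$ have the same two leading coefficients and the same value at $1$. Therefore

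$$(z-0.49)^5=z^2\chi(z)+(1-z)\chi(z)\sum_{i=1}^3\frac{r_i}{z-D_{ii}}$$

for some $r\in\mathbb R^3$. Evaluation at $D_{11}$ and $D_{22}$ shows that $r_1<0<r_2$. So $w=(-1,1,0)^T$ satisfies $w^Tr>0$ and $w^T\mathbf 1=0$. The matrix

$$Z_0=I-\frac{ww^T}{w^Tw}+\frac{rr^T}{w^Tr}$$

is positive definite, and $Z_0w=r$.

Let $\Gamma_0$ be symmetric, with distinct eigenvalues in $(0,1)$ and with $w$ and $\mathbf 1$ as eigenvectors. Set $\Gamma=\Gamma_0+t\,w\mathbf 1^T$ and $Z=Z_0/t$. In an eigenbasis of $\Gamma_0$ the matrix $\Gamma$ is triangular, with the same eigenvalues. As $t\to\infty$, we have $Z\to0$ and $Z\Gamma\to r\mathbf 1^T$. The determinant of (24) is monic of degree nine and tends to

$$\det\big(z^2(zI-D)+(1-z)r\mathbf 1^T\big)=z^4(z-0.49)^5.$$

Fix $t$ so that all its roots have modulus less than $0.492$.

Now append a scalar block with $T=Y=1$, $X^{-1}=0.495$, and large $\Sigma$. Its reduced Hessian is positive, and its polynomial (20) is $z^2(z-0.495)+O(1/\Sigma)$. For large $\Sigma$ it supplies a simple real root $\zeta\in(0.492,0.5)$ that dominates all the others. By (21), the corresponding null vector has $\sigma\|Ax\|^2=O(p^2/\Sigma)$ and $x^TWx\ge0.495p^2$. Thus (10) holds for large $\Sigma$, and Lemma 5 completes the proof. ∎

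*Remark 15.* Both theorems cover the parameters reported in [5], where $\sigma_0=\delta_0=1$; one may take $\lambda^*=\mathbf 1$. No value of $\mu_0$ is reported there, but any prescribed value can be accommodated. If $f(x),c(x)$ are replaced by $f(tx),c(tx)$, the points $tx_k$ follow the original recursion with $\mu_k/t^2$ in place of $\mu_k$. The inequalities established in Lemma 5 are unchanged, so it suffices to take $t$ large.

## 5. Conclusions

The least squares multiplier makes the linearized iteration of [5] nonsymmetric. A convex model can then stabilize a nondegenerate nonminimizer precisely when that point is coupled and has even index. Under the hypotheses of Theorems 11, 13, and 14, the complete algorithm converges to such points from open sets without rejecting a step or increasing the penalty parameter.

Linear instability of all nondegenerate nonminimizers is restored by convexifying the Hessian with a multiple of the identity, by weighting the least squares problem with $W_k^{-1}$, or by using the Hestenes–Powell update. Our nonattraction results are local and concern the linearization and regular runs. They do not establish almost sure avoidance for runs in which the safeguards intervene.
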